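# On the Hardness of K-Subspaces with Extra Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $N$ points in $\mathbb R^D$ can be fitted exactly by $\lceil N/r\rceil$ subspaces of dimension $r$, by taking the points $r$ at a time. We show that, unless NP = RP, no efficient algorithm improves on this count by any fixed factor, even if the points are promised to lie on two subspaces. Precisely, fix $\varepsilon\in(0,1)$ and an integer $\lambda\ge2$. Given $N=D^\lambda$ points, it is NP-hard under randomized reductions to distinguish two cases: the points lie on two subspaces of dimension at most $D-D^{1-\varepsilon}$, or every subspace of dimension $j<D$ contains at most $(1+\varepsilon)j$ of them. Hence the K-subspaces objective for $K=2$ cannot be approximated within any finite factor, even with $N^{1-\varepsilon}$ hyperplanes in place of two subspaces. Tao and Balzano proved this inapproximability for algorithms that use exactly two subspaces.

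## 1 Problem Formulation

Subspace clustering asks for a few linear subspaces whose union is close to a given list of points.

**Definition 1.** An instance of *K-Subspaces* (KSS) consists of points $x_1,\dots,x_N\in\mathbb Q^D$ and positive integers $K$ and $r<D$. A solution is a partition $C_1,\dots,C_K$ of the points, together with matrices $U_k\in\mathbb R^{D\times r}$ having orthonormal columns. Its cost is

$$\sum_{k=1}^K\sum_{x\in C_k}\|x-U_kU_k^\top x\|_2^2. \tag{1}$$

A *$(K',r')$-solution* is defined in the same way, with $K'$ subspaces of dimension $r'$.

Tao and Balzano [14, Theorem 4] proved that deciding whether the optimum is zero is NP-complete for $K=2$. Bentert et al. [3] proved NP-hardness for two affine hyperplanes. These theorems do not constrain an algorithm that may use a third subspace. Indeed, every point in the reduction of [14] has at most two nonzero coordinates, so three coordinate hyperplanes always cover the instance.

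We determine, up to a factor $1+\varepsilon$, how many subspaces an efficient algorithm needs. Theorem 5 shows that points on two subspaces cannot be told apart from points in nearly general position. Corollary 10 deduces that, unless NP = RP, a finite approximation factor requires $K'\ge N/((1+\varepsilon)r')$, whichever dimension $r'<D$ is used. Our reduction runs in polynomial time. Unlike that of [14], it is randomized.

The closest gap results we know concern a single subspace with outliers. Hardt and Moitra [10] proved hardness of robust subspace recovery under the small-set expansion hypothesis. Minimizing the number of points off a hyperplane is the sparsest vector problem. It is hard to approximate within every constant by Bhattiprolu et al. [4], and within $N^{1-\varepsilon}$ by Hair and Sahai [9, Theorem 1.6]. These gaps allow a hyperplane to contain almost all points of a no instance. We need every hyperplane of a no instance to contain only about $D$ of the $D^\lambda$ points, while two subspaces contain every point of a yes instance.

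## 2 A Rigid Encoding

The reduction starts from an encoding of bit strings by sparse zero-one vectors, given in Theorem 4. The main ideas of this section come from Hair and Sahai [9]: substituting powers $(t-a)^\rho$ for variables, bounding collisions one coefficient at a time, and following labels that have unique matches. The collision bound rests on an argument of Kalev and Ta-Shma [12]. Tables with signed weights go back to [6], and the two-level design follows proof composition [1]. We need a different conclusion from Theorem 1.6 of [9], so we give full proofs.

Throughout, $n$ is sufficiently large. Put

$$\ell=\lceil\log_2n\rceil,\qquad d=\lceil \ell/\log_2\ell\rceil,\qquad \rho=131d,$$

and fix a prime $p\in[\ell^{14},2\ell^{14}]$. Then $n\le p^d\le n^{O(1)}$. A set is *small* if it has at most $p^{65d}$ elements.

### 2.1 Restrictions of Polynomials

For $a\in\mathbb F_p^*$, let $\theta_a=a(t-a)^\rho\in\mathbb F_p[t]$. A *subcube* $C$ fixes some of the variables $Y_1,\dots,Y_d$ to values $\theta_a$ and leaves the others free. Its dimension is the number of free variables, and a *point* is a subcube of dimension zero. There are $p^d$ subcubes.

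Give $t$ weight $1$ and each $Y_i$ weight $\rho$. For $1\le h\le\rho\ell d$, let $\mathcal P_C^h$ be the space of polynomials over $\mathbb F_p$, in $t$ and the free variables of $C$, with weighted degree at most $h$ and degree at most $\ell$ in each $Y_i$. For $C'\subseteq C$, substitution gives a *restriction* map $x\mapsto x|_{C'}$ from $\mathcal P_C^h$ to $\mathcal P_{C'}^h$.

**Lemma 2.** *There is $\delta=O(\ell^{-2})$ with the following property. Let $A\subseteq\mathcal P_C^h$ be small and let $Y$ be a free variable. For uniform $a\in\mathbb F_p^*$, the image of $A$ under $Y=\theta_a$ has expected size at least $(1-\delta)|A|$.*

*Proof.* Let $\Delta=(\rho+1)\lceil\sqrt p\rceil$, so that $\Delta h=O(\ell^{11})<p$. Let $F$ be a small set of polynomials in $t$ of degree at most $h$, over any field of characteristic $p$. We first show that

$$\sum_{a\in\mathbb F_p^*}\bigl(|F|-|F\bmod (t-a)^\rho|\bigr)\le\Delta h|F|. \tag{2}$$

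Assume $F\neq\emptyset$. We look for a nonzero polynomial $P(t,Z_0,\dots,Z_{\rho-1})$ with $P(t,f,f',\dots,f^{(\rho-1)})=0$ for all $f\in F$. Allowing degree $\lceil\sqrt p\rceil$ in each variable gives more than $p^{(\rho+1)/2}\ge p|F|$ unknowns. Each $f$ imposes at most $\Delta h+1\le p$ linear conditions. So a solution of total degree at most $\Delta$ exists.

Take a nonzero solution of least total degree, and let $Z_j$ be the last $Z$-variable occurring in it. Since $\Delta<p$, the derivative $\partial P/\partial Z_j$ is nonzero. By minimality, some $f\in F$ makes

$$G(t)=\frac{\partial P}{\partial Z_j}(t,f,f',\dots)$$

nonzero. Its degree is at most $\Delta h$.

Suppose that $g\in F\setminus\{f\}$ and that $g-f$ vanishes at $a$ to order $k\ge\rho$. Since $k\le h<p$, its $i$-th derivative vanishes to order exactly $k-i\ge1$ for $i\le j$. Expand $0=P(t,g,\dots)-P(t,f,\dots)$ in these derivatives. Every term other than $G\cdot(g-f)^{(j)}$ vanishes to order greater than $k-j$, so $G(a)=0$. Thus $f$ collides with another element for at most $\Delta h$ values of $a$. Removing $f$ and using induction proves (2).

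Now write each $x\in A$ as $\sum_{i=0}^\ell f_iY^i$, and view $f_i$ as a polynomial in $t$ over the field of rational functions in the other variables. For each $i$, list the distinct $i$-th coefficients in order of nonincreasing multiplicity. Call a coefficient *late* at $a$ if it is congruent modulo $(t-a)^\rho$ to an earlier one. Apply (2) to the coefficients of multiplicity at least $k$, and sum over $k\geq1$. This shows that the $i$-th coefficient of $x$ is late at $a$ for at most $\Delta h|A|$ pairs $(x,a)$.

If two elements collide under $Y=\theta_a$, their lowest differing coefficients are congruent modulo $(t-a)^\rho$. So the elements with no late coefficient have distinct images. We may take $\delta=(\ell+1)\Delta\rho\ell d/(p-1)=O(\ell^{-2})$. □

A *measure* on a finite set is a real-valued function on it, possibly with negative values. Its image under a map is obtained by summing over fibers. In particular, measures on $\mathcal P_C^h$ can be restricted to subcubes. A family of measures $\mu_C$ is *consistent* if $\mu_C$ restricts to $\mu_{C'}$ whenever $C'\subseteq C$.

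A map $\pi$ *isolates* an element of $A$ if no other element of $A$ has the same image. At least $2|\pi(A)|-|A|$ elements are isolated. Applying Lemma 2 one variable at a time therefore gives the following uniqueness property.

> **(U)** A measure with small support is zero if, for some set of free variables, every way of fixing those variables restricts it to zero.

**Proposition 3.** *Let $e\ge2$ and $6^dk_0\le p^{65d}$. Suppose we are given a consistent family of measures on the spaces $\mathcal P_C^h$ with $\dim C\le e$, each with support of size at most $k_0$. Then they are the restrictions of one measure on the whole cube, with support of size at most $5^dk_0$.*

*Proof.* We extend the family one dimension at a time, losing a factor $5$ in support size at each step. Let $\dim C\ge3$, and suppose that its proper subcubes carry consistent measures with supports of size at most $k_1$, where $6k_1\le p^{65d}$. Choose three free variables, say $Y_1,Y_2,Y_3$, and consider the $3(p-1)$ facets obtained by fixing one of them.

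*Claim.* Suppose measures on these facets have small supports, agree on pairwise intersections, and are not all zero. Then there are $x\in\mathcal P_C^h$ and $w\ne0$ such that the restriction of $x$ has weight exactly $w$ on at least $1.8(p-1)$ facets.

Let $k$ be the largest support size. By symmetry, assume it is attained on the facet $Y_1=\theta_a$. For $b,c\in\mathbb F_p^*$, the three facets $Y_1=\theta_a$, $Y_2=\theta_b$, $Y_3=\theta_c$ induce the same measure on their common intersection. Write its support size as $k-k_{bc}$. Two applications of Lemma 2 and the count of isolated elements give $\mathbb E\,k_{bc}\le4\delta k$.

Each element of this support has a preimage in the support of each of the three facets. In any one facet, at most $k_{bc}$ of them have several preimages. So at least $k-4k_{bc}$ elements have unique preimages $\sigma,\tau,\tau'$ in the three facets. In that case, call $(b,c)$ *good* for $\sigma$. By averaging, fix $\sigma$ for which at least a $1-16\delta$ fraction of the pairs are good, and let $w$ be its weight.

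For a good pair, uniqueness and agreement of the measures imply that $\sigma,\tau,\tau'$ all have weight $w$ and agree on pairwise intersections. Moreover, $\tau$ is the only support element of its facet that agrees with $\sigma$. It therefore depends only on $b$, and we write $\tau_b$. Likewise we write $\tau'_c$.

Call $b$ *typical* if $(b,c)$ is good for all but a $160\delta$ fraction of $c$. At least $90\%$ of all $b$ are typical. Choose $\ell+1$ typical values. Interpolate in $Y_2$ over $\mathbb F_p(t)$ to get a polynomial $x$, of degree at most $\ell$ in each $Y_i$, that restricts to $\tau_b$ at each chosen value.

Since $160(\ell+1)\delta=o(1)$, at least $95\%$ of all $c$ are good with every chosen $b$. For such $c$, the polynomials $x|_{Y_3=\theta_c}$ and $\tau'_c$ agree at $\ell+1$ values of $Y_2$, so they are equal. In turn, for every typical $b$, the polynomials $x|_{Y_2=\theta_b}$ and $\tau_b$ agree at more than $\ell$ values of $Y_3$, so they are equal too.

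It remains to check that $x\in\mathcal P_C^h$. Modulo any irreducible polynomial in $t$, the map $b\mapsto\theta_b$ takes each value at most $\rho+1$ times. So some $\ell+1$ typical values have distinct residues. Lagrange interpolation at these values shows that the irreducible divides no denominator of $x$. Hence $x$ is a polynomial in $t$. If its weighted degree exceeded $h$, its top weighted part would vanish under $Y_2=bt^\rho$ for every typical $b$. This is impossible, as its degree in $Y_2$ is at most $\ell$. The claim follows.

Subtract the restrictions of the mass $w$ at $x$ from the facet measures, and repeat. Each step lowers the total support size by at least $1.8(p-1)-1.2(p-1)$. So all the measures vanish after at most $5k_1$ steps, and no support exceeds $6k_1$ along the way. Let $\mu_C$ be the sum of the subtracted masses. It restricts correctly to the facets in the three chosen directions. On any other facet, its restriction and the given measure agree once $Y_1$ is fixed, so they agree by (U). □

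### 2.2 The Encoding

**Theorem 4.** *There is an absolute constant $c_0$ such that the following can be computed in time $n^{O(1)}$:*

- *integers $u,M$ with $n\le u\le n^{O(1)}$ and $M<u^{c_0}$, and a partition of $[M]$ into at most $u$ sets, called tables;*
- *homogeneous integer linear equations defining a subspace $W\subseteq\mathbb R^M$;*
- *linear forms $\xi_1,\dots,\xi_n$, each the sum of a set of coordinates from a single table.*

*They have two properties.*

1. *For every $x\in\{0,1\}^n$, some $y\in W\cap\{0,1\}^M$ has exactly one $1$ in each table and satisfies $\xi_i(y)=x_i$ for all $i$.*
2. *Let $Q$ be a nonzero symmetric matrix with rows in $W$. Suppose $Q_{jj'}=0$ whenever $j,j'$ lie in the same table, including $j=j'$. Then $Q$ has more than $u^8$ nonzero rows.*

*Proof.* Put $u=p^{4d}$ and $T=u^8$. We use outer spaces $\mathcal O_C=\mathcal P_C^{\rho\ell d}$ and inner spaces $\mathcal I_B=\mathcal P_B^{6\rho}$. The subscript is omitted for the whole cube. Below, $C$ ranges over subcubes of dimension at most $2$, and $B$ over subcubes of dimension at most $6$.

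**The tables.** Each $\mathcal O_C$ has dimension at most $H=(\ell+1)^2(\rho\ell d+1)\le\binom d6$. Fix distinct six-element sets $J_1,\dots,J_H\subseteq[d]$. For $z\in\mathcal I$, let $z_i\in\mathbb F_p$ be the coefficient of $Y^{J_i}=\prod_{j\in J_i}Y_j$. Since $z$ has total degree at most $6$ in $Y$, this coefficient is unchanged by any restriction that leaves $J_i$ free.

Define $\mathrm{Enc}_C:\mathcal O_C\to\mathcal I$ by placing the $i$-th coefficient of a polynomial on $Y^{J_i}$. Let $\mathrm{Dec}_C:\mathcal I\to\mathcal O_C$ be the left inverse that reads those coefficients back.

A table has one coordinate for each of its labels, so a vector in $\mathbb R^M$ assigns a measure to each table. For every $C$ and $B$, create a *main table* $(C,B)$ with label set $\mathcal I_B$.

For every $C'\subseteq C$ and every point $P$, write

$$\mathrm{Enc}_{C'}\bigl(\mathrm{Dec}_C(z)|_{C'}\bigr)\big|_P=\sum_{i=1}^Hz_i\varphi_i,\qquad \varphi_i\in\mathcal I_P. \tag{3}$$

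Create a *chain* for $(C,C',P)$, which computes this sum term by term. At each level $i=1,\dots,H$, it has a table for every $B$, with labels $(z,s)\in\mathcal I_B\times\mathcal I_P$. Level $0$ consists of the main tables $(C,B)$, with $s=0$.

The equations defining $W$ are as follows.

- (a) For each $C$, the measures on the tables $(C,B)$ are consistent. The same holds at each level of each chain, separately for each $s$.
- (b) If the free set of $B$ is $J_i$, its measure at level $i$ is the image of its measure at level $i-1$ under $(z,s)\mapsto(z,s+z_i\varphi_i)$.
- (c) At level $H$ and $B=P$, the image of the measure under $(z,s)\mapsto s$ is the measure on the main table $(C',P)$.

There are at most $p^{2d}+Hp^{3d+2}\le u$ tables, each with $p^{O(\rho)}=u^{O(1)}$ labels.

**Property 1.** For $X\in\mathcal O$, put $z^C=\mathrm{Enc}_C(X|_C)$. Select the label $z^C|_B$ in each main table, and the label $(z^C|_B,\sum_{j\le i}z^C_j\varphi_j)$ at level $i$ of each chain. The indicator vector $y(X)$ of these labels lies in $W$.

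The selected labels depend $\mathbb F_p$-linearly on $X$, and they determine $X$ by interpolation. Also $n\le(\ell+1)^d\le\dim\mathcal O\le n^{O(1)}$. So Gaussian elimination finds $n$ label entries that are linearly independent functions of $X$. Let $\xi_i$ be the sum of the coordinates, in the table of the $i$-th entry, whose labels have that entry equal to $1$. Every pattern in $\{0,1\}^n$ is then attained.

**Sparse vectors.** We show that any $w\in W$ with at most $T$ nonzero entries is a linear combination of at most $25^dT$ vectors $y(X)$.

By (a) and Proposition 3, the main tables of $C$ come from a measure $\nu_C$ on $\mathcal I$ with support size at most $5^dT$. Apply the proposition also to each level of a chain, separately for each $s$, and add up the support bounds. Each level then comes from a measure on $\mathcal I\times\mathcal I_P$ with support size at most $5^dT$.

By (b) and (U), the measure at level $i$ is the image of the measure at level $i-1$ under $(z,s)\mapsto(z,s+z_i\varphi_i)$. Hence (c) and (3) show that $\nu_{C'}$ has the same restriction to every point as the image of $\nu_C$ under $z\mapsto\mathrm{Enc}_{C'}(\mathrm{Dec}_C(z)|_{C'})$. By (U), these two measures are equal.

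Let $\mu_C$ be the image of $\nu_C$ under $\mathrm{Dec}_C$. The case $C'=C$ shows that $\nu_C$ is the image of $\mu_C$ under $\mathrm{Enc}_C$. The other cases show that the $\mu_C$ are consistent. Proposition 3 now gives a measure $\mu$ on $\mathcal O$, with support size at most $25^dT$, such that $w=\sum_X\mu(X)y(X)$.

**Property 2.** Suppose $Q$ has at most $T$ nonzero rows. By symmetry, each row has at most $T$ nonzero entries. So its rows and columns lie in the span of at most $25^dT^2\le p^{65d}$ vectors $y(X)$. We can therefore write

$$Q=\sum_{X,X'}c_{XX'}\,y(X)y(X')^\top,$$

with $X,X'$ ranging over a small set.

Choose a random main table $(C,B)$ with $C$ and $B$ both points. By $2d$ applications of Lemma 2, every nonempty small subset of $\mathcal O$ has an element that is isolated by its label in this table with probability at least $1-4d\delta>1/2$.

Take such an element $X$ of the set $\{X:c_{XX'}\ne0\text{ for some }X'\}$. Then take such an element $X'$ of $\{X':c_{XX'}\ne0\}$. Some table isolates both in their respective sets. The entry of $Q$ at their labels in that table is $c_{XX'}\ne0$, a contradiction. □

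## 3 Inapproximability for $K=2$

We can now prove the main theorem. Points are counted with multiplicity.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and an integer $\lambda\ge2$. Given $N=D^\lambda$ points in $\mathbb Q^D$ and an integer $r\le D-D^{1-\varepsilon}$, it is NP-hard, under randomized polynomial-time reductions with error $o(1)$, to distinguish the following cases.*

- **Yes:** *two subspaces of dimension $r$ contain all the points.*
- **No:** *for every $j<D$, every subspace of dimension $j$ contains at most $(1+\varepsilon)j$ of the points.*

We reduce from positive one-in-three satisfiability, which is NP-complete [13]. An instance is a list of equations $x_i+x_j+x_k=1$ in unknowns $x\in\{0,1\}^n$.

An integer $\omega$, depending only on $\varepsilon$ and $\lambda$, will be chosen at the end. Put

$$R=5\omega3^\omega,\qquad m=\omega(R+1),\qquad\beta=2m\omega,\qquad\kappa=2\beta^2+2.$$

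Constants in $O(\cdot)$ may depend on $\omega$.

### 3.1 The Construction

**Blocks and equations.** Take the encoding of Theorem 4. Draw $u^9$ independent subsets of $[M]$, called *blocks*. Each contains every coordinate independently with probability $2u^{-6}$.

Let $S_i$ be the space of real homogeneous polynomials of degree $i$ in $y_0,y_1,\dots,y_M$. Let $I$ be the ideal generated by:

- the linear forms defining $W$;
- $\xi_i+\xi_j+\xi_k-y_0$ for each input equation;
- $y_j^2-y_0y_j$ for each $j\in[M]$;
- $y_jy_{j'}$ for distinct $j,j'$ in a common table or a common block.

A *valid assignment* is a complex zero of $I$ with $y_0=1$. It is a zero-one vector with at most one $1$ in each table and each block. Its values $\xi_i$ solve the input instance. Put $V=S_{2\kappa}/(I\cap S_{2\kappa})$, with a basis of monomials.

**Tests.** We build random events about a valid assignment. Each comes with *witnesses*, which are homogeneous polynomials that can be nonzero at a valid assignment only if the event holds.

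A *batch* consists of $2m$ independent pairs $(G_c,E_c)$. Here $G_c$ is a uniform block and $E_c$ is a uniform subset of $G_c$. The form $\zeta_c=\sum_{j\in E_c}y_j$ takes the value $0$ or $1$ at a valid assignment. The batch is *balanced* if $\sum_c\zeta_c=m$.

The linear form $\sum_c\zeta_c-my_0$ is the *imbalance witness*. To form a *balance witness*, split the $2m$ positions into pairs and a set $F$ of unpaired positions. Choose $j_c\in G_c$ for $c\in F$, with $j_c\in E_c$ for exactly half of these positions, and take

$$\prod_{\text{pairs }(c,c')}(\zeta_c-\zeta_{c'})\prod_{c\in F}y_{j_c}. \tag{4}$$

If (4) is nonzero at a valid assignment, then each pair contributes exactly $1$ to $\sum_c\zeta_c$, and $F$ contributes $|F|/2$. So the batch is balanced.

A *switch* consists of $\omega$ independent batches. It is *on* if all of them are balanced, and *off* otherwise. An *off-witness* is the imbalance witness of one batch, and has degree $1$. An *on-witness* is a product of one balance witness from each batch, and has degree at most $\beta$.

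A *test* has $\beta^2$ rows. Each row has $\beta$ left switches and $\beta^2$ right switches, all independent. A row is *marked* if all its left switches are on and all its right switches are off.

- A *1-witness* shows that some row is marked. It is the product, within one row, of an on-witness for every left switch and an off-witness for every right switch.
- A *0-witness* shows that no row is marked. It is a product of one factor from each row. The factor is either an off-witness of a left switch or an on-witness of a right switch. The second option may be used in at most $\beta$ rows.

Both kinds have degree at most $2\beta^2$. For $i\in\{0,1\}$, let $L_i\subseteq V$ be the list of all products of degree $2\kappa$ of an $i$-witness and a monomial.

**The points.** Put $\Lambda=u^{8c_0\beta^2}$, so that $\dim V\le(M+1)^{2\kappa}\le\Lambda$. If $V=0$, there is no valid assignment, and we output a fixed no instance with points in general position. Otherwise, set

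$$q=(2\Lambda)^{\lceil1/\varepsilon\rceil},\qquad D=2q\dim V,\qquad r=D-q,\qquad N=D^\lambda.$$

Since $D\le q^{1+\varepsilon}$, we have $r\le D-D^{1-\varepsilon}$.

To draw a point of $V^q\oplus V^q\cong\mathbb R^D$, first draw a test. Fill the first $q$ components with random linear combinations of $L_0$, and the last $q$ with random linear combinations of $L_1$. All coefficients are independent and uniform in $\{1,\dots,u^{\omega\beta^2}\}$. Output $N$ points drawn independently in this way.

All degrees, and the number of batches in a test, are constants. So the construction takes polynomial time.

### 3.2 The High Level Ideas of the Proof

A valid assignment annihilates $L_0$ or $L_1$ for every test, which gives the two subspaces. For soundness, we need a fixed hyperplane to contain a random point with probability below any prescribed power of $1/D$.

Plain repetition does not achieve this. It raises the degree of the witnesses, and hence $\log D$, as fast as it raises the exponent of the error probability. Our test has degree $O(\beta^2)$, with an absolute constant, but error $O(u^{-\omega\beta^2})$. The extra factor $\omega$ comes from the switches. Their off-witnesses are linear, yet their on-witnesses survive many bad samples, because (4) lets a bad sample be paired with a good one.

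The contrast between the two sides of the exact-half predicate is familiar from work on rational degree [11]. The arrangement of rows is modeled on the certificate complexity constructions of Balodis et al. [2].

### 3.3 The Proof

Until the proof of Theorem 5, assume that the input has no solution. Fix a nonzero linear functional $\mu$ on $V$, viewed as a functional on $S_{2\kappa}$. The first step is a flat extension argument in the style of Curto and Fialkow [5]. Guruswami, Ren and Tang [8] used such an argument to prove hardness of a rank problem.

**Lemma 6.** *There is $g_0\in S_\kappa$ such that $\nu(f)=\mu(fg_0)$ is a nonzero functional on $S_\kappa$ that vanishes on all multiples of $y_0$.*

*Proof.* For $0\le i\le2\kappa$, let $A_i=S_i/\{f:\mu(fS_{2\kappa-i})=0\}$. These spaces are nonzero. They form a graded algebra in which $I$ vanishes, and $\mu$ pairs $A_i$ perfectly with $A_{2\kappa-i}$. Any nonzero element in the kernel of $y_0:A_\kappa\to A_{\kappa+1}$ gives the required $g_0$.

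Suppose instead that this map is injective. Its dual $y_0:A_{\kappa-1}\to A_\kappa$ is then surjective, so $A_{\kappa+1}=A_1A_\kappa=y_0A_\kappa$. Thus both maps are bijective.

Define operators $T_j=y_0^{-1}y_j$ on $A_{\kappa-1}$. They satisfy $y_0^2T_iT_j=y_iy_j$, and multiplication by $y_0^2$ is injective on $A_{\kappa-1}$. Hence they commute and satisfy all the linear and quadratic generators of $I$ with $y_0=1$. The eigenvalues at a common complex eigenvector form a valid assignment, a contradiction. □

Call a homogeneous polynomial $f$ *alive* if $\nu(fg)\ne0$ for some $g\in S_{\kappa-\deg f}$. The constant $1$ is alive. If some $i$-witness is alive, then $\mu$ does not annihilate $L_i$. We will build an alive witness one factor at a time.

We need the following property of the blocks.

> **(H)** Every set of $u^8$ coordinates meets all but a $1/u$ fraction of the blocks in at least $u^2$ elements.

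It holds with probability $1-o(1)$. Indeed, a fixed set meets a random block in fewer than $u^2$ elements with probability at most $e^{-u^2/4}$, by Chernoff's bound. A union bound over the set and $u^8$ exceptional blocks gives $(Mu^9e^{-u^2/4})^{u^8}=o(1)$. From now on, assume (H).

We also use Erdős's Littlewood–Offord inequality [7]. If a list of real vectors contains at least $k$ nonzero vectors, then a uniform subset sum equals any prescribed vector with probability at most $1/\sqrt k$. The vector statement follows from the scalar one by a generic projection.

**Lemma 7.** *Let $f$ be alive with $\deg f\le2\beta^2$. With probability at least $1-1/u$, a uniform block contains at least $u^2$ coordinates $j$ for which $fy_j$ is alive.*

*Proof.* Since $\deg f\le\kappa-2$ and $\nu$ vanishes on multiples of $y_0$, there is a monomial $g$ for which the matrix $Q_{jj'}=\nu(fgy_jy_{j'})$, with $j,j'\in[M]$, is nonzero. The functional $\nu$ also vanishes on $I\cap S_\kappa$. So the rows of $Q$ lie in $W$, and its entries within each table, including the diagonal, are zero. By Theorem 4, more than $u^8$ rows are nonzero. Each such row gives an alive product $fy_j$. Now apply (H). □

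**Proposition 8.** *There is $\eta=O(u^{-\omega})$ such that the following holds for every fixed alive $f$ and a random switch.*

1. *If $\deg f+1\le2\beta^2$, then with probability at least $1-\eta$ some off-witness $g$ makes $fg$ alive.*
2. *If $\deg f+\beta\le2\beta^2$, then with probability at least $1-\eta$ some on-witness $g$ makes $fg$ alive.*

*Proof.* For part 1, consider one batch and condition on every position except the first. The functional

$$g'\mapsto\nu\Bigl(f\cdot\Bigl(\sum_c\zeta_c-my_0\Bigr)g'\Bigr)$$

is a fixed vector plus a subset sum indexed by $E_1$. By Lemma 7, with probability at least $1-1/u$, at least $u^2$ of the available summands are nonzero. So the functional vanishes with probability at most $2/u$. All $\omega$ batches fail with probability at most $(2/u)^\omega$.

For part 2, we treat the batches in succession. It suffices to show that, if $\deg f+2m\le2\beta^2$, then one batch has a balance witness $g$ with $fg$ alive, except with probability $O(u^{-\omega})$. We reveal the batch in three stages.

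*Stage 1: the blocks.* Reveal $G_1,\dots,G_{2m}$ in order, keeping the sets $E_c$ hidden. We maintain a set $F$ of accepted positions and a list of tuples $(j_c)_{c\in F}$, with $j_c\in G_c$. Any two tuples differ in every position, and $f\prod_{c\in F}y_{j_c}$ is alive for each tuple. Initially $F=\emptyset$, and the list has $u^2$ copies of the empty tuple.

Call a tuple *extendable* at a new position if that block contains at least $u^2$ coordinates that keep its product alive. By Lemma 7 and Markov's inequality, at least half of the tuples are extendable with probability at least $1-2/u$. In that case, accept the position, extend those tuples by distinct coordinates, and discard the other tuples. Otherwise, reject the position and leave the list unchanged.

The probability of $\omega$ or more rejections is at most $\binom{2m}{\omega}(2/u)^\omega$. Assume there are fewer. The final list has at least $u^2/4^m\ge u$ tuples.

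*Stage 2: pairing the rejected positions.* Reveal $E_{c'}$ for every rejected position $c'$. We pair each of these positions with a member of $F$, which then leaves $F$. Let $g$ be the product of the pair factors chosen so far. We keep $fg\prod_{c\in F}y_{j_c}$ alive for every tuple in the list.

To find a partner for $c'$, try a position $c\in F$ whose set $E_c$ is still hidden, and reveal that set. A tuple *survives* if

$$fg\,(\zeta_c-\zeta_{c'})\prod_{b\in F\setminus\{c\}}y_{j_b} \tag{5}$$

is alive.

Suppose the list has $U$ tuples. Before revealing $E_c$, form $k=\lfloor\sqrt U\rfloor$ disjoint groups of $k$ tuples. For one group, concatenate the functionals obtained by multiplying by (5) and applying $\nu$. The result is an affine function of the membership bits of $E_c$. For each tuple in the group, the bit of $j_c$ has a nonzero coefficient, because the tuple's current product is alive. These $k$ bits are distinct. So the group has no survivor with probability at most $k^{-1/2}$.

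By Markov's inequality, at least $k/2\ge U^{1/3}$ tuples survive, except with probability at most $2k^{-1/2}\le U^{-1/5}$. If so, pair $c$ with $c'$ and keep the survivors. If not, leave $c$ in $F$, keep the old list, and try another position.

There are fewer than $\omega$ successes, so the list always has at least $u^\gamma$ tuples, where $\gamma=3^{-\omega}$. Allow $R$ attempts for each rejected position. Enough hidden sets are available, since $2m-\omega\ge\omega R$. The probability that some position remains unpaired is at most $\omega u^{-\gamma R/5}=\omega u^{-\omega}$.

*Stage 3: balancing the other positions.* Now $|F|$ is even and $|F|/2\ge m-\omega=\omega R$. At most $\omega R$ of the sets $E_c$ with $c\in F$ have been revealed. So, for each tuple, some setting of its hidden membership bits puts $j_c\in E_c$ for exactly half of $F$. This setting occurs with probability at least $4^{-m}$. Different tuples use different bits, so all tuples fail with probability at most $\exp(-4^{-m}u^\gamma)$. A successful tuple gives a witness of the form (4) whose product with $f$ is alive. □

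**Proposition 9.** *For each $i\in\{0,1\}$, the functional $\mu$ annihilates $L_i$ with probability $O(u^{-\omega\beta^2})$ over the test. The implied constant does not depend on $\mu$.*

*Proof.* For $i=1$, start from $f=1$ in each row and apply Proposition 8 to its switches in succession. The row fails to give an alive 1-witness with probability at most $(\beta+\beta^2)\eta$. The rows are independent, so all of them fail with probability $O(\eta^{\beta^2})$.

For $i=0$, start from $f=1$ and multiply in one factor per row, keeping the product alive. In each row, first try the $\beta$ left switches for an off-witness. Call the row *hard* if all of them fail. Given the earlier rows, this has probability at most $\eta^\beta$. In a hard row, try the $\beta^2$ right switches for an on-witness. These all fail with probability at most $\eta^{\beta^2}$.

Give up if that happens, or upon reaching the $\beta$-th hard row. The degree conditions of Proposition 8 hold throughout. The probability of giving up is at most

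$$\beta^2\eta^{\beta^2}+\binom{\beta^2}{\beta}\bigl(\eta^\beta\bigr)^\beta=O(\eta^{\beta^2}).$$

Otherwise we obtain an alive 0-witness. □

*Proof of Theorem 5.* For completeness, fix a solution of the input and its encoding $y$ from Theorem 4. It has at most $u$ ones. Some block contains two of them with probability at most $u^9\cdot(u^2/2)\cdot4u^{-12}=2/u$. Otherwise $(1,y)$ is a valid assignment. Evaluation at it is a functional $\mathrm{ev}$ on $V$, which is nonzero because $\mathrm{ev}(y_0^{2\kappa})=1$.

If a test has a marked row, then $\mathrm{ev}$ annihilates $L_0$. If it has none, then $\mathrm{ev}$ annihilates $L_1$. So every point lies in one of the subspaces

$$(\ker\mathrm{ev})^q\oplus V^q,\qquad V^q\oplus(\ker\mathrm{ev})^q.$$

Both have dimension $D-q=r$.

For soundness, fix blocks satisfying (H). A hyperplane of $V^q\oplus V^q$ is the kernel of a functional with a nonzero component $\mu$ on some copy of $V$. By Proposition 9, except with probability $O(u^{-\omega\beta^2})$, the functional $\mu$ is nonzero on some member of the list used for that copy. Given all the other coefficients, at most one value of this member's coefficient puts the point on the hyperplane. So every fixed proper subspace contains a random point with probability at most $s=O(u^{-\omega\beta^2})$.

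We have $N\le(2\Lambda)^{\lambda(\lceil1/\varepsilon\rceil+1)}$. Hence $N^{1+3/\varepsilon}\le u^{c_1\beta^2}$ for a constant $c_1$ that depends only on $\varepsilon$ and $\lambda$. Choose $\omega>c_1$. Then $Ns\le N^{-3/\varepsilon}$ for large $n$.

Fix a set of $j<D$ indices and condition on the corresponding points. The probability that more than $\varepsilon j$ other points lie in their span is at most

$$(Ns)^{\lfloor\varepsilon j\rfloor+1}\le N^{-3\max(j,1)}.$$

There are at most $N^j$ such sets. Summing over $j\geq0$, with probability $1-o(1)$ this happens for none of them. Finally, the points in any subspace of dimension $j<D$ are spanned by at most $j$ of their members. Their number is therefore at most $(1+\varepsilon)j$. □

**Corollary 10.** *Fix $K\ge2$, $\varepsilon\in(0,1)$ and an integer $\lambda\ge2$, and consider KSS instances with $N=D^\lambda$. Let $\alpha>0$ be any finite factor, possibly depending on the instance. Unless NP = RP, no randomized polynomial-time algorithm finds a $(K',r')$-solution with*

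$$r'<D,\qquad K'<\frac{N}{(1+\varepsilon)r'},$$

*whose cost is at most $\alpha$ times the optimum. If the algorithm may discard all but $N'$ of the points, the same holds with $N'$ in place of $N$ in the bound on $K'$.*

*Proof.* On a yes instance of Theorem 5, the optimum is zero. So the algorithm must return $K'$ clusters of rank at most $r'$, which can be checked in polynomial time. On a no instance, such clusters contain at most $(1+\varepsilon)r'K'$ points in total, which is too few. The algorithm would therefore give NP ⊆ BPP, which implies NP = RP. □

Taking $\lambda>1/\varepsilon$ shows that $N^{1-\varepsilon}$ hyperplanes do not suffice. The bound on $K'$ is tight up to the factor $1+\varepsilon$, since $\lceil N/r'\rceil$ subspaces always give cost zero.
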